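# A Short Proof of the Regret Bounds for Data-driven Pricing and Ordering with Perishable Inventory in a Changing Environment

Claude

*Autonomous unpublished manuscript*

Keskin, Li, and Song (2022) propose two policies for pricing and stocking a perishable product whose demand curve shifts at unknown times. Their main theorem bounds the $T$-period regret by $O(T^{2/3}(\log T)^{1/2})$ under nonparametric demand noise and by $O(T^{1/2}\log T)$ under exponential-family noise. We give a short, self-contained proof of both bounds for the same policies, uniformly over the positions of a fixed number of change-points. We state the conditions that the original argument leaves implicit: the demand link has positive slope, demand does not create stock, and the detector is tuned to the smallest shift. The second bound also requires a locally bounded noise density and a nondegenerate optimum, and we show that it can fail without the latter. For that bound we add one Lipschitz condition on the sufficient statistic, satisfied by normal noise, to justify fitting the noise distribution to residuals. The proof reduces the problem to deterministic estimation windows and bounds the profit loss in each window directly.

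**Key words:** Dynamic pricing, perishable inventory, change-point detection, regret analysis.

## 1. Introduction

### 1.1. Overview and Motivation

A seller of fresh produce has to choose prices and order quantities while learning how demand responds to price and how quickly stock spoils. When the market shifts, old observations become misleading. Keskin, Li, and Song (2022), henceforth KLS, address this problem with two *data-driven pricing and ordering* (DDPO) policies. Both run periodic price tests, maximize an estimated profit function between tests, and restart when the tests signal a change.

The original regret analysis passes through eight propositions and a sequence of intermediate optimization problems. It also imports results on quasi-likelihood estimation, likelihood tail bounds, and detection errors. We show that calculus, variance calculations, and one Chernoff bound suffice. Numbered references to KLS are to their manuscript of December 30, 2020.

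### 1.2. Main Contributions

**1.2.1. One reduction for inventory and detection.** Spoilage shrinks excess inventory geometrically, so the inventory constraint costs a constant per cycle. A restart is independent of the data collected after it, so the random estimation window can be replaced by a deterministic one.

**1.2.2. Direct bounds on the profit loss.** Each parameter estimate is a smooth function of sample means, followed by a projection. We pass from these means to the profit loss without characterizing the optimal price or order quantity. The nonparametric case then needs no assumption on the shape of the profit function or on the noise density.

**1.2.3. Accounting for stale observations.** A change inside a price test can leave obsolete data in the window without triggering a restart. After $k$ cycles their weight is $O(1/k)$. Adding these errors would give only $O(T^{2/3}\log T)$ regret in the nonparametric case. KLS account for them through the constant $C_{19}$ in the proof of their Proposition 8, but that constant is proportional to the test length and grows with $T$. A telescoping inequality closes this gap.

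### 1.3. Related Literature

The closest work is KLS, to whom the model, the policies, and the rates are due. We know of no other proof of their theorem. Their detector comes from Keskin and Zeevi (2017). Analyzing a restart policy on an event where the detector behaves well is standard; see, e.g., Cao et al. (2019). Gafni et al. (2026) study contamination by missed changes in a mean-tracking problem. They handle random restarts by summing over deterministic starting points, as we do.

In a stationary pricing and inventory model, Han et al. (2026) derive a $T^{2/3}$ rate from the uniform error of an estimated objective and a $T^{1/2}$ rate under strong concavity, up to logarithms. We use the same two mechanisms. They control excess inventory by the queueing method of Huh and Rusmevichientong (2009), which spoilage lets us avoid.

Several of our tools are classical. These are the perturbation argument under quadratic growth (Bonnans and Shapiro 2000, Chapter 4), the $L^1$ bound for empirical distribution functions (Bobkov and Ledoux 2019), and the change-of-measure inequality of Chapman and Robbins (1951). Our telescoping inequality is a relative of the be-the-leader argument (Kalai and Vempala 2005). We prove each in the form needed. Table 1 compares the two analyses.

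**Table 1 Ingredients of the Two Proofs**

| Task | KLS | This paper |
|---|---|---|
| Benchmark and excess inventory | Auxiliary policy and a supermartingale | Pointwise maximum and geometric decay |
| Detection | Imported delay and false-alarm lemmas | One Chernoff bound and independence |
| Parameter estimation | Supermartingale, covering, and imported tail bounds | Inverse functions of sample means |
| Nonparametric profit loss | Convergence of objectives, prices, and order levels | One expansion of the objective and a telescoping sum |

**Organization of the paper.** Sections 2 and 3 recall the model and the policies. Section 4 states the theorem, §5 presents the steps of its proof, §6 gives an extension, and §7 concludes. Appendix A contains the proofs, and Appendix B contains two counterexamples.

## 2. Problem Formulation

### 2.1. Basic Model Elements

In period $t$ the retailer holds inventory $x_t$, with $x_1\le y_{\max}$. It chooses a price and an order-up-to level $a_t=(p_t,y_t)$ with $y_t\ge x_t$ from
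$$\mathscr A=\mathscr P\times\mathscr Y=[p_{\min},p_{\max}]\times[y_{\min},y_{\max}]\subset(0,\infty)^2 .$$
A fraction $q_t$ of the stock perishes, and demand is
$$D_t=\mu(p_t,\theta_t)+\varepsilon_t,\qquad \mu(p,\vartheta)=g(\vartheta_1+\vartheta_2p),$$
where $g$ is known, increasing, and twice continuously differentiable. Both $q_t$ and $D_t$ are observed, and $x_{t+1}=[(1-q_t)y_t-D_t]^+$.

The deterministic sequence $(\theta_t)$ lies in a compact rectangle $\Theta\subset\mathbb R\times(-\infty,0)$. It has $\mathscr C$ change-points, and its distinct values are at least $\delta_{\min}>0$ apart.

The sequences $(\varepsilon_t)$ and $(q_t)$ are i.i.d. and independent of each other. The noise has mean zero and, for positive constants $\varrho_0,\sigma_0,\varpi_0$, satisfies
$$\mathbb E e^{\varpi\varepsilon}\le e^{\varrho_0\sigma_0^2\varpi^2/2}\quad\text{for }|\varpi|\le\varpi_0. \tag{1}$$
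The fraction $q_t$ is beta distributed with parameter $\xi=(\lambda,\nu)$ in a compact rectangle $\Xi\subset(0,\infty)^2$.

Let $h,b,w,c$ be the unit holding, lost-sales, disposal, and ordering costs. The expected cost of $a=(p,y)$ when demand equals $z$, and the expected profit, are
$$H(a,z;\xi)=\mathbb E_{q|\xi}\big[(h-c)((1-q)y-z)^++(b+p)(z-(1-q)y)^++(wq+c)y\big], \tag{2}$$
$$Q(a;\vartheta)=p\,\mu(p,\vartheta)-\mathbb E_\varepsilon H\big(a,\mu(p,\vartheta)+\varepsilon;\xi\big). \tag{3}$$

### 2.2. Performance Metric and Noise Settings

Let $(a_t^*)$ be the decisions of the full-information anticipatory policy. This policy knows all parameters, including future ones, and maximizes $\mathbb E\sum_tQ(a_t;\theta_t)$ subject to the inventory constraint. The regret is
$$\Delta(T)=\mathbb E\sum_{t=1}^T\big[Q(a_t^*;\theta_t)-Q(a_t;\theta_t)\big].$$
There are two settings.

- **Setting N:** The noise distribution is otherwise arbitrary.
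- **Setting E:** The noise has density $B(\varepsilon)\exp[\varphi^\top\mathbf T(\varepsilon)-A(\varphi)]$, with $\varphi$ unknown in a compact set $\Phi$. As in the proof of Proposition 3 of KLS, the family is minimal and the true $\varphi$ is interior to its natural parameter space.

In Setting E, $Q(a;\zeta')$ denotes (3) computed under the parameters $\zeta'=(\vartheta,\xi',\varphi')$.

## 3. The DDPO Policies

Fix $\eta,\kappa,\rho>0$ and distinct test prices $\omega_1,\omega_2\in\mathscr P$. The horizon is divided into $N=\lceil T/n\rceil$ cycles of length $n$, indexed by $\tau=0,\dots,N-1$. Each cycle opens with $m$ test periods at $\omega_1$ and $m$ at $\omega_2$, where
$$(m,n)=\begin{cases}(\lceil\kappa T^{1/3}\rceil,\lceil\kappa T^{2/3}\rceil)&\text{for DDPO-N},\\ (\lceil\kappa\log T\rceil,\lceil\kappa T^{1/2}\rceil)&\text{for DDPO-E}.\end{cases}$$
The order-up-to level used during tests plays no role in the analysis.

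Let $\chi_l$ indicate a restart at cycle $l$, with $\chi_0=1$, and put $L(\tau)=\max\{l\le\tau:\chi_l=1\}$. In cycle $\tau$ the policy uses the *window* of cycles $[l,\tau]$ with $l=L(\tau)$. We write $k=\tau-l+1$ for its length, $M=mk$, and $\langle\cdot\rangle$ for the average over its $2M$ test periods $s$.

1. **Estimation.** Solve $\langle(D_s-\mu(p_s,\vartheta))(1,p_s)\rangle=0$ for $\vartheta$ and project onto $\Theta$ to obtain $\hat\theta$. The residuals are $e_s=D_s-\mu(p_s,\hat\theta)$. Let $\hat\xi$ be the maximum likelihood estimate from all test periods so far, projected onto $\Xi$. DDPO-E also maximizes $\varphi'^\top\langle\mathbf T(e_s)\rangle-A(\varphi')$ and projects onto $\Phi$ to obtain $\hat\varphi$.

2. **Optimization.** DDPO-E maximizes $Q(a;\hat\theta,\hat\xi,\hat\varphi)$ over $\mathscr A$. DDPO-N maximizes
$$\hat Q(a)=p\,\mu(p,\hat\theta)-\big\langle H(a,\mu(p,\hat\theta)+e_s;\hat\xi)\big\rangle$$
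over $y\in\mathscr Y$ and a grid in $\mathscr P$ with step $\iota=\rho\sqrt{(\log M)/M}$. Given the maximizer $\hat a=(\hat p,\hat y)$, the rest of the cycle uses $p_t=\hat p$ and $y_t=\max\{\hat y,x_t\}$.

3. **Detection.** Let $\bar D_\tau\in\mathbb R^2$ contain the average demands at the two test prices in cycle $\tau$. The policy raises an alarm, setting $\chi_{\tau+1}=1$, if $\|\bar D_\tau-\bar D_{\tau'}\|_\infty>\eta$ for some $L(\tau)\le\tau'<\tau$. Otherwise $\chi_{\tau+1}=0$.

If an estimate or maximizer is undefined or not unique, any measurable feasible choice based on the same data is allowed.

## 4. Main Result

### 4.1. Conditions

Write $\Lambda(\vartheta)=(\mu(\omega_1,\vartheta),\mu(\omega_2,\vartheta))$, and define the one-period loss
$$\ell(a;\theta)=\max_{a'\in\mathscr A}Q(a';\theta)-Q(a;\theta).$$
Both settings use the following conditions.

**(C1) Positive slope.** We have $g'(\vartheta_1+\vartheta_2p)>0$ for all $p\in\mathscr P$ and $\vartheta\in\Theta$.

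**(C2) Demand does not create stock.** We have $x_{t+1}\le(1-q_t)y_t$. This is automatic for nonnegative demand. For noise such as the normal, it holds when the inventory update uses $D_t^+$.

**(C3) Tuning.** There is $\delta_*>\eta$ such that $\|\Lambda(\theta_s)-\Lambda(\theta_t)\|_\infty\ge\delta_*$ whenever $\theta_s\ne\theta_t$. For DDPO-E, also $\kappa\ge1/\gamma$, where
$$r=\tfrac12\min\{\eta,\delta_*-\eta\},\qquad \gamma=\max_{0\le\varpi\le\varpi_0}\big(\varpi r-\tfrac12\varrho_0\sigma_0^2\varpi^2\big)>0.$$

Under (C1), $\delta_*$ can be taken to be a constant multiple of $\delta_{\min}$, so (C3) restricts only the policy parameters. Setting E uses two more conditions.

**(C4) Regular noise.** The true noise density is locally bounded. Moreover, $\mathbf T$ is defined on $\mathbb R$ and $\|\mathbf T(\varepsilon+u)-\mathbf T(\varepsilon)\|\le J(\varepsilon)|u|$ for $|u|\le2\max_{\mathscr P\times\Theta}|\mu|$, where $\mathbb EJ(\varepsilon)^2<\infty$.

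**(C5) Nondegenerate optimum.** For a value $\theta$ of the sequence $(\theta_t)$, let $\zeta=(\theta,\xi,\varphi)$, and let $\operatorname{dist}(a)$ be the distance from $a$ to the maximizers of $Q(\cdot;\zeta)$. There is a constant $K_0$ such that each such $\theta$ satisfies at least one of the following:

- (i) $\operatorname{dist}(a)^2\le K_0\,\ell(a;\theta)$ for all $a\in\mathscr A$;
- (ii) $\operatorname{dist}(a')\le K_0\|\zeta'-\zeta\|$ whenever $a'$ maximizes $Q(\cdot;\zeta')$ and $\zeta'\in\Theta\times\Xi\times\Phi$.

For example, (i) holds if there are finitely many maximizers, each interior with a negative definite Hessian.

### 4.2. The Regret Bounds

**THEOREM 1.** *(a) In Setting N, under (C1)–(C3), DDPO-N satisfies*
$$\Delta(T)\le K_1T^{2/3}(\log T)^{1/2}\quad\text{for }T=3,4,\dots$$
*(b) In Setting E, under (C1)–(C5), DDPO-E satisfies*
$$\Delta(T)\le K_2T^{1/2}\log T\quad\text{for }T=3,4,\dots$$
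*The constants do not depend on $T$. They depend on $(\theta_t)$ only through $\mathscr C$, $\delta_*$, and, in part (b), $K_0$.*

These are the bounds in Theorem 1 of KLS. That statement lists no conditions, but its proof relies on ours, with one exception noted below.

- The proof of their Proposition 8 uses (C1). It also invokes Lemmas 4 and 5 of Keskin and Zeevi (2017), whose detector is tuned to the smallest change, as in (C3).
- The proof of their Proposition 1 uses (C2) when it takes an inventory target, once reached, to remain reachable.
- The proof of their Theorem 2(b) uses a continuous noise density and the inequality in (C5)(ii).

Appendix B shows that the bounds can fail without (C3) or (C5).

The exception is the Lipschitz bound in (C4). KLS apply a likelihood bound for i.i.d. noise to an estimate that the policy computes from residuals, and we use the Lipschitz bound only to justify this step. If $\hat\varphi$ is computed from the noise terms themselves, our proof needs no such bound. It holds for normal noise and for every polynomial $\mathbf T$. We do not claim (b) for residual-based fitting of gamma or beta noise, whose logarithmic statistics are undefined when a residual leaves the support.

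Conversely, we do not need an interior optimum or the inequality $|h-c|<b+p$. Nor do we need the lower bounds on the profit slope and the noise density used for Propositions 6 and 7 of KLS.

## 5. Theoretical Analysis

From now on, the conditions of the relevant part of Theorem 1 are in force. The symbols $C$ and $O(\cdot)$ involve only constants of the kind allowed there.

The loss $\ell$ is bounded, so finitely many horizons can be absorbed into the constants. We therefore assume $4\le2m<n$. Since we bound a sum of nonnegative losses, we may also complete the last cycle by setting $\theta_t=\theta_T$ for $t>T$.

### 5.1. Regret due to Inventory and Detection

Call a cycle *steady* if $\theta_t$ is constant on it. At most $\mathscr C$ cycles are unsteady. Call a window $[l,\tau]$ *consistent* if $\tau$ is steady and all steady cycles in the window have the same parameter, denoted by $\theta$. Consistency is a deterministic property.

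For any $l\le\tau$, let $\hat a_{l\tau}$ be the decision that Steps 1 and 2 of the policy would compute from $[l,\tau]$. Put
$$\ell_{l\tau}=\ell(\hat a_{l\tau};\theta_{(\tau+1)n}),\qquad S=\max_l\sum_{\tau:\,[l,\tau]\text{ consistent}}\mathbb E\,\ell_{l\tau}.$$

**PROPOSITION 1.** *For either policy, $\Delta(T)\le C(mN+n+nS)$.*

It remains to bound $S$, which involves neither inventory dynamics nor random restart times.

### 5.2. Regret due to Estimation

**5.2.1. Parameter estimates.** In a consistent window, the estimation error consists of sampling noise and a bias from the unsteady cycles.

**PROPOSITION 2.** *In a consistent window,*
$$\mathbb E\|\hat\xi-\xi\|^2\le CM^{-1},\qquad \mathbb E\|\hat\theta-\theta\|^2\le C(M^{-1}+k^{-2}).$$
*In Setting E, also $\mathbb E\|\hat\varphi-\varphi\|^2\le C(M^{-1}+k^{-2})$.*

**5.2.2. Exponential-family noise.** At a nondegenerate optimum, the loss is at most quadratic in the estimation error. The bounds of Proposition 2 can then be summed directly.

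**PROPOSITION 3.** *For DDPO-E, $S\le C$.*

**5.2.3. Nonparametric noise.** Here the bias enters to first order, and $\sum_k1/k$ diverges. However, the leading bias in the objective has the form $R/k$ for a *fixed* function $R$. The total cost of such a perturbation is bounded, whatever the shape of the objective.

**LEMMA 1.** *Let $\ell$ and $R$ be real functions on a set, with $\inf\ell=0$ and $|R|\le\bar R$. For each $k$ in a finite set $I$ of positive integers, let $a_k$ minimize $\ell-R/k$ to within $\delta_k$. Then*
$$\sum_{k\in I}\ell(a_k)\le4\bar R+2\sum_{k\in I}\delta_k.$$

Taking $\delta_k$ to cover the sampling, grid, and higher-order errors gives the last bound we need.

**PROPOSITION 4.** *For DDPO-N, $S\le C(\log T)^{1/2}$.*

Theorem 1 follows by substituting Propositions 3 and 4 into Proposition 1.

## 6. Extension: A Finer Price Grid

The logarithm in Proposition 4 comes only from the price grid. Refining the grid removes it.

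**COROLLARY 1.** *Under the conditions of Theorem 1(a), DDPO-N with grid step at most $\rho M^{-1/2}$ has regret $O(T^{2/3})$.*

## 7. Concluding Remarks

Under the conditions of §4.1, both DDPO guarantees follow from one reduction to deterministic windows. The rates differ because sampling error enters the loss bound linearly in Setting N and quadratically in Setting E. Perishability helps the analysis twice: it removes excess stock, and its continuous distribution smooths the cost function enough to isolate the effect of stale data. Lemma 1 uses no feature of the inventory model and may be useful for other restart policies.

## Appendix A: Proofs of Theoretical Results

We begin with two facts about exponential families. They apply to $q$, whose sufficient statistic is $(\log q,\log(1-q))$. In Setting E they also apply to $\varepsilon$ and to the pair $(q,\varepsilon)$.

**LEMMA A.1.** *Consider a minimal exponential family with statistic $\mathbf T$ and log-partition function $A$. Let the true parameter $\phi$ be interior to the natural parameter space and belong to a compact set $K$.*

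*(a) Let $\hat\phi(z)$ be a projection onto $K$ of the maximizer of $\phi'^\top z-A(\phi')$, or any point of $K$ if there is no maximizer. Then $\|\hat\phi(z)-\phi\|\le C\|z-\mathbb E_\phi\mathbf T\|$ for all $z$.*

*(b) For $\phi'$ near $\phi$ and every $Z$ with $\mathbb E_\phi Z^2<\infty$,*
$$|\mathbb E_{\phi'}Z-\mathbb E_\phi Z|\le C\|\phi'-\phi\|(\operatorname{Var}_\phi Z)^{1/2}.$$

**Proof of Lemma A.1.** The function $A$ is strictly convex and is smooth near $\phi$, with $\nabla A(\phi)=\mathbb E_\phi\mathbf T$ and $\nabla^2A(\phi)=\operatorname{Cov}_\phi\mathbf T\succ0$.

(a) For $z$ near $\mathbb E_\phi\mathbf T$, the inverse function theorem gives a solution of $\nabla A=z$ within $C\|z-\mathbb E_\phi\mathbf T\|$ of $\phi$. This solution is the unique maximizer, and projection at most doubles its distance from $\phi$. For all other $z$, the bound holds because $K$ is bounded.

(b) Under $\phi$, the likelihood ratio of $\phi'$ to $\phi$ has mean one and variance
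$$\exp\{A(2\phi'-\phi)-2A(\phi')+A(\phi)\}-1=O(\|\phi'-\phi\|^2).$$
Its covariance with $Z$ equals $\mathbb E_{\phi'}Z-\mathbb E_\phi Z$. Apply the Cauchy–Schwarz inequality. Q.E.D.

**Proof of Proposition 1.** Since $a_t^*\in\mathscr A$, we have $\Delta(T)\le\mathbb E\sum_t\ell(a_t;\theta_t)$.

*Step 1: Inventory.* After the tests in a cycle, the target $\hat y$ is fixed. By (C2), the excess $o_t=y_t-\hat y\ge0$ satisfies
$$o_{t+1}\le\big((1-q_t)y_t-\hat y\big)^+\le(1-q_t)o_t.$$
As $q_t$ is independent of $o_t$, the expected total excess in the cycle is at most $y_{\max}/\mathbb Eq$. Because $Q$ is Lipschitz in $y$, this costs at most $C$ per cycle. The test periods cost at most $CmN$ in total, and the unsteady cycles at most $Cn$. Hence
$$\Delta(T)\le C(mN+n)+n\,\mathbb E\sum_\tau\ell_{L(\tau)\tau}. \tag{A.1}$$

*Step 2: Detection.* Let $G$ be the event that the average noise in each of the $2N$ blocks of $m$ test periods is less than $r$ in absolute value. By (1) and the Chernoff bound, $\mathbb P(G^c)\le4Ne^{-\gamma m}$. The choice of $m$ and (C3) give $N\mathbb P(G^c)\le C$ for both policies.

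On $G$, two steady cycles $\tau,\tau'$ satisfy $\|\bar D_\tau-\bar D_{\tau'}\|_\infty<2r\le\eta$ if their parameters agree. If their parameters differ, this distance exceeds $\delta_*-2r\ge\eta$. Two conclusions follow on $G$.

- A window that ends in an alarm contains a change of parameter. Such windows are disjoint, so there are at most $\mathscr C$ alarms.
- If $\tau$ is steady and raises no alarm, then $[L(\tau),\tau]$ is consistent. So this window is consistent for all but at most $2\mathscr C$ cycles.

Consequently, $\mathbb E\sum_l\chi_l\le1+\mathscr C+N\mathbb P(G^c)\le C$. The expected number of cycles with an inconsistent window is likewise at most $C$.

*Step 3: Independence.* The indicator $\chi_l$ depends only on the noise before cycle $l$. The decision $\hat a_{l\tau}$ depends only on the noise from cycle $l$ onward and on the perished fractions. The two are therefore independent. Since losses are bounded and nonnegative,
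$$\mathbb E\sum_\tau\ell_{L(\tau)\tau}\le C+\sum_l\ \sum_{\tau:\,[l,\tau]\text{ consistent}}\mathbb E[\chi_l\ell_{l\tau}]\le C+S\,\mathbb E\sum_l\chi_l\le C(1+S).$$
Substitute this into (A.1). Q.E.D.

**Proof of Proposition 2.** The estimate $\hat\xi$ uses at least $2M$ i.i.d. observations, so its bound follows from Lemma A.1(a) and the variance of a sample mean.

Let $U$ be the set of test periods in the unsteady cycles of the window. Then $|U|\le2m\mathscr C$, and $\theta_s=\theta$ for all its other test periods. Since $\omega_1\ne\omega_2$, the estimating equation says that $\Lambda(\vartheta)$ equals the pair of average demands in the window. That is,
$$\Lambda(\vartheta)=\Lambda(\theta)+z,\qquad z=\frac dk+\bar\varepsilon,\qquad d_i=\frac1m\sum_{s\in U:\,p_s=\omega_i}\big[\mu(\omega_i,\theta_s)-\mu(\omega_i,\theta)\big],$$
where $\bar\varepsilon$ is the pair of noise averages. Here $\|d\|\le C$ and $\mathbb E\|\bar\varepsilon\|^2\le C/M$.

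By (C1), for small $z$ the solution is unique and equals $\theta+\Lambda'(\theta)^{-1}z+O(\|z\|^2)$, uniformly in $\theta\in\Theta$. The projection $\Pi$ onto $\Theta$ is nonexpansive. With the bounded deterministic vector $v=\Lambda'(\theta)^{-1}d$, we obtain
$$\hat\theta=\Pi(\theta+v/k)+O(k^{-2}+\|\bar\varepsilon\|). \tag{A.2}$$
If $z$ is not small, then $k^{-2}+\|\bar\varepsilon\|$ is bounded away from zero, and (A.2) holds because $\Theta$ is bounded. Since $\|\Pi(\theta+v/k)-\theta\|\le\|v\|/k$, the bound for $\hat\theta$ follows.

In Setting E, the difference $e_s-\varepsilon_s=\mu(p_s,\theta_s)-\mu(p_s,\hat\theta)$ is at most $C(\mathbb I\{s\in U\}+\|\hat\theta-\theta\|)$ in absolute value. Write $J_s=J(\varepsilon_s)$. Lemma A.1(a) and (C4) give
$$\|\hat\varphi-\varphi\|\le C\Big(\|\langle\mathbf T(\varepsilon_s)\rangle-\mathbb E\mathbf T\|+\langle J_s\mathbb I\{s\in U\}\rangle+\langle J_s\rangle\|\hat\theta-\theta\|\Big).$$
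The first term has $L^2$ norm $O(M^{-1/2})$. The second has $L^2$ norm $O(|U|/M)=O(1/k)$ by the triangle inequality. Since $\Theta$ is bounded, the third is at most $(\mathbb EJ)\|\hat\theta-\theta\|+C|\langle J_s\rangle-\mathbb EJ|$, which has $L^2$ norm $O(M^{-1/2}+1/k)$. Q.E.D.

**Proof of Proposition 3.** Fix a consistent window and let $\zeta=(\theta,\xi,\varphi)$. We claim that, for $\zeta'=(\vartheta,\xi',\varphi')$ near $\zeta$,
$$a\mapsto Q(a;\zeta')-Q(a;\zeta)\quad\text{is Lipschitz with constant }C\|\zeta'-\zeta\|. \tag{A.3}$$

First replace $\theta$ by $\vartheta$. With $\Psi(u)=\mathbb E(u-\varepsilon)^+$ and $\mu=\mu(p,\vartheta)$,
$$Q(a;\vartheta)=p\mu-\mathbb E_q\big[(h-c+b+p)\Psi((1-q)y-\mu)-(b+p)((1-q)y-\mu)+(wq+c)y\big].$$
The derivative $\Psi'$ is the noise distribution function, which is locally Lipschitz by (C4). Since $g\in C^2$, this replacement changes $\nabla_aQ$ by at most $C\|\vartheta-\theta\|$.

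Next replace $(\xi,\varphi)$ by $(\xi',\varphi')$. The difference between the profits at $a$ and $a'$ is the expectation of a function of $(q,\varepsilon)$ bounded by $C(1+|\varepsilon|)\|a-a'\|$. By Lemma A.1(b), this expectation changes by at most $C\|\zeta'-\zeta\|\,\|a-a'\|$. This proves (A.3).

Let $\hat\zeta=(\hat\theta,\hat\xi,\hat\varphi)$, and let $a^\circ$ be a true maximizer nearest to $\hat a$. Since $Q(\hat a;\hat\zeta)\ge Q(a^\circ;\hat\zeta)$, (A.3) gives, for $\hat\zeta$ near $\zeta$,
$$\ell(\hat a;\theta)\le C\|\hat\zeta-\zeta\|\operatorname{dist}(\hat a).$$
Either alternative in (C5) now yields $\ell(\hat a;\theta)\le C\|\hat\zeta-\zeta\|^2$. For $\hat\zeta$ away from $\zeta$, the same bound holds because $\ell$ is bounded. By Proposition 2 and $m\ge\kappa\log T$,
$$S\le C\sum_{k=1}^N\Big(\frac1{mk}+\frac1{k^2}\Big)\le C\Big(1+\frac{\log N}{m}\Big)\le C.$$
Q.E.D.

**Proof of Lemma 1.** For integers $j\ge0$, let $W(j)=\inf(j\ell-R)$. This sequence is nondecreasing and lies in $[-\bar R,\bar R]$. We have
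$$k\ell(a_k)-R(a_k)\le W(k)+k\delta_k,\qquad \lfloor k/2\rfloor\ell(a_k)-R(a_k)\ge W(\lfloor k/2\rfloor).$$
Subtracting gives
$$\ell(a_k)\le2\delta_k+\frac2k\sum_{k/2<j\le k}\big[W(j)-W(j-1)\big].$$
Sum over $k\in I$. The $j$th increment appears only for $j\le k<2j$, so its total weight is at most $2$. The increments add up to at most $2\bar R$. Q.E.D.

**Proof of Proposition 4.** Fix $l$. All consistent windows starting at $l$ have the same parameter $\theta$. We index them by their length $k$ and write $Q(a)=Q(a;\theta)$.

*Step 1: Fixing the direction of the bias.* Since $\Theta$ is a rectangle, $\Pi$ clips each coordinate separately. Group the windows by the set $U$ and by which coordinates of $\theta+v/k$ are clipped. There are at most $4(\mathscr C+1)$ groups, so it suffices to treat one group $I$. Within it, $U$ and $v$ are fixed.

Put $\bar k=\max I$ and $\alpha=\min\{\lambda,\nu,1\}$. Call a random quantity *small* if its magnitude, maximized over $a$ where relevant, has expectation at most $C\beta_k$, where
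$$\beta_k=M^{-1/2}+k^{-1-\alpha}+1/\bar k.$$
A clipped coordinate is sent to the same endpoint for every $k\in I$. That endpoint is within $\|v\|/\bar k$ of the corresponding coordinate of $\theta$. Let $v'$ be $v$ with the clipped coordinates set to zero. By (A.2),
$$\hat\theta-\theta-v'/k\quad\text{is small}. \tag{A.4}$$

*Step 2: Removing the sampling noise.* Let $F_s$ be the distribution function of $D_s$, and define the deterministic functions
$$f_s(a,\vartheta)=p\,\mu(p,\vartheta)-\int H\big(a,\mu(p,\vartheta)+u-\mu(p_s,\vartheta);\xi\big)\,dF_s(u).$$
We show that
$$\hat Q(a)-\langle f_s(a,\hat\theta)\rangle\quad\text{is small}. \tag{A.5}$$

The integrand in (2) varies by at most $C$ as $q$ ranges over $[0,1]$, uniformly in $a$ and $z$. Hence replacing $\hat\xi$ by $\xi$ changes $\hat Q$ by at most $C\|\hat\xi-\xi\|$. This follows from Lemma A.1(b) for $\hat\xi$ near $\xi$, and from the bounded variation otherwise. By Proposition 2, the change is small.

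Next, $H$ is $C$-Lipschitz in $z$. Every $C$-Lipschitz function $\psi$ satisfies
$$\psi(D_s)-\int\psi\,dF_s=\int\psi'(u)\big[F_s(u)-\mathbb I\{D_s\le u\}\big]\,du.$$
Apply this identity separately at each test price. Whatever the values of $a$ and $\hat\theta$, the remaining difference in (A.5) is at most
$$C\sum_{i=1}^2\int\Big|\frac1M\sum_{s:\,p_s=\omega_i}\big[F_s(u)-\mathbb I\{D_s\le u\}\big]\Big|\,du.$$
The summands are independent and centered. By (1) and the boundedness of the mean demands, their variances satisfy $F_s(u)(1-F_s(u))\le Ce^{-\varpi_0|u|}$. The expectation of the display is therefore at most $CM^{-1/2}\int e^{-\varpi_0|u|/2}\,du$. This proves (A.5).

*Step 3: Expanding the objective.* The beta density is at most $C(q^{\alpha-1}+(1-q)^{\alpha-1})$, so its distribution function is $\alpha$-Hölder. Because $y\ge y_{\min}>0$, the derivative
$$\partial_zH(a,z;\xi)=c-h+(h-c+b+p)\,\mathbb P(q\ge1-z/y)$$
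is bounded and $\alpha$-Hölder in $z$, uniformly in $a$. Thus $\nabla_\vartheta f_s$ is bounded and $\alpha$-Hölder in $\vartheta$, uniformly in $a$ and $s$. It follows that
$$\langle f_s(a,\hat\theta)\rangle=\langle f_s(a,\theta)\rangle+\langle\nabla_\vartheta f_s(a,\theta)\rangle^\top(\hat\theta-\theta)+O(\|\hat\theta-\theta\|^{1+\alpha}). \tag{A.6}$$

For $s\notin U$, we have $f_s(a,\theta)=Q(a)$, and $\nabla_\vartheta f_s(a,\theta)$ depends on $s$ only through the test price. Let $V(a)$ be the mean of these two gradients. Since $U$ is an $O(1/k)$ fraction of the test periods,
$$\langle\nabla_\vartheta f_s(a,\theta)\rangle=V(a)+O(1/k).$$
By Proposition 2, both $\|\hat\theta-\theta\|/k$ and $\|\hat\theta-\theta\|^{1+\alpha}$ are small. Combining (A.4)–(A.6), we find that $\hat Q-Q-R/k$ is small, where
$$R(a)=\frac1{2m}\sum_{s\in U}\big[f_s(a,\theta)-Q(a)\big]+V(a)^\top v'.$$
This function is the same for every $k\in I$, and $|R|\le C$.

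*Step 4: Summing the losses.* By (2), $\hat Q$ is Lipschitz in $p$ with constant $C(1+\langle|\varepsilon_s|\rangle)$. Hence the grid maximizer $\hat a$ minimizes $\ell(\cdot;\theta)-R/k$ over $\mathscr A$ to within
$$\delta_k=2\sup_a|\hat Q-Q-R/k|+C(1+\langle|\varepsilon_s|\rangle)\,\iota.$$
We have $\mathbb E\delta_k\le C(\beta_k+\iota)$ and $\sum_{k\in I}(k^{-1-\alpha}+1/\bar k)\le C$. Apply Lemma 1 on each sample path and take expectations:
$$\sum_{k\in I}\mathbb E\,\ell_{l,l+k-1}\le C+C\sum_{k=1}^N\sqrt{\frac{\log T}{mk}}\le C+C\sqrt{\frac{N\log T}{m}}. \tag{A.7}$$
For DDPO-N, $N\le Cm$, which completes the proof. Q.E.D.

**Proof of Theorem 1.** For DDPO-N, $mN$ and $n$ are $O(T^{2/3})$, so Propositions 1 and 4 give (a). For DDPO-E, $mN=O(T^{1/2}\log T)$ and $n=O(T^{1/2})$, so Propositions 1 and 3 give (b). Q.E.D.

**Proof of Corollary 1.** With $\iota\le\rho M^{-1/2}$, the factor $\log T$ disappears from (A.7). Thus $S\le C$, and Proposition 1 gives the result. Q.E.D.

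## Appendix B: Two Conditions That Cannot Be Dropped

These examples are not used in the proof of Theorem 1. In both, $\Delta(T)\ge\mathbb E\sum_t\ell(a_t;\theta_t)-C$. Indeed, by Step 1 of the proof of Proposition 1, a fully informed retailer that targets the current maximizer loses at most $C$ in total.

### B.1. The Detection Threshold

Consider DDPO-N with $\varepsilon_t\equiv0$. Let the parameter change once, at time $\lceil T/2\rceil$, between values $\theta$ and $\theta'$ that have no optimal price in common. If $\eta>\|\Lambda(\theta)-\Lambda(\theta')\|_\infty$, no alarm occurs.

Fix a small $u>0$. During the $uT$ periods after the change, only an $O(u)$ fraction of the test data comes from $\theta'$. Thus $\hat\theta=\theta+O(u)$ and $\langle|e_s|\rangle=O(u)$, so
$$\sup_a|\hat Q(a)-Q(a;\theta)|=O(u)+o_{\mathbb P}(1).$$
For small $u$, with probability tending to one, the chosen price is therefore near the optimal prices for $\theta$ and bounded away from those for $\theta'$. Each non-test period in this stretch has expected loss bounded away from zero. The regret is linear in $T$.

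### B.2. Nondegeneracy of the Optimum

Consider DDPO-E with standard normal noise and $\mathscr C=0$, using the convention in (C2) and the tuning in (C3). Let $\Xi$ and $\Phi$ be single points, so that only $\theta$ must be learned. Take $h=c>0$ and $b=w=0$. The best profit at price $p$ and mean demand $\mu$ is
$$\Gamma(p,\mu)=\max_y\big\{p\,\mathbb E\min\{\mu+\varepsilon,(1-q)y\}-cy\big\}.$$

Choose $p_0>c/\mathbb E(1-q)$, and then $\mu_0$ large enough that $\Gamma(p_0,\mu_0)>0$. Let $\mathscr Y$ contain the maximizing $y$ in its interior. The maximand is smooth and has a negative second derivative in $y$. Hence $\Gamma$ is smooth near $(p_0,\mu_0)$, and the envelope theorem gives $\Gamma_p>0$ and $\Gamma_\mu>0$ there. The implicit function theorem yields a smooth function $\mu_*$ near $p_0$ with $\mu_*'<0$ and
$$\Gamma(p,\mu_*(p))=\Gamma(p_0,\mu_0)-(p-p_0)^4.$$

Let $\mathscr P$ and $\Theta$ be small neighborhoods of $p_0$ and $\theta=(0,-1)$. Choose a smooth $g$ with $g'>0$ and $g(-p)=\mu_*(p)$ on $\mathscr P$. Conditions (C1)–(C4) hold, and every decision with price $p$ loses at least $(p-p_0)^4$.

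At $\theta$, the gradient of $\Gamma(p,\mu(p,\vartheta))$ in $\vartheta$ has the form $u(p)(1,p)$ with $u>0$. Its derivative $z$ in $p$ at $p_0$ is therefore nonzero. As $\hat\theta\to\theta$ we have $\hat p\to p_0$, and the first-order condition reads
$$4(\hat p-p_0)^3=z^\top(\hat\theta-\theta)+o(\|\hat\theta-\theta\|).$$

With probability tending to one, no alarm occurs and all windows start at cycle $0$. For these windows, $\sqrt M(\hat\theta-\theta)$ has a nondegenerate normal limit by the delta method. So, for large $T$, each non-test period has expected loss at least a constant times $M^{-2/3}$. Since $M\le mN=O(T^{1/2}\log T)$, the regret is at least a constant times $T^{2/3}(\log T)^{-2/3}$. Thus the bound in Theorem 1(b) fails without (C5).
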